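\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{hypothesis}{Formula Hypothesis}
\newcommand{\Ot}{\tilde O}

\begin{document}

\title{Lower Bounds for Redundancy Detection in Linear Systems with two Variables per Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of $n$ linear inequalities in $d$ variables belongs to $LI(2)$ if no inequality involves more than two variables. Fukuda and Szedl\'ak find all redundant constraints of such a system in time $O(nd^2s\log s)$, given an interior point, where $s$ constraints are nonredundant. We ask how much of this running time is necessary.

We construct systems in $LI(2)$ of constant treewidth whose redundant constraints spell out the truth table of a given Boolean formula. Assume that satisfiability of formulas of size $L$ in $N$ variables cannot be decided in time $2^{(1-\delta)N}L^{O(1)}$ for any $\delta>0$. Then redundancy detection in $LI(2)$ is impossible in time $O((ns)^{1-\epsilon})$, and for treewidth $w$ it requires time $n^{2-O(1/\log w)}$.

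Conversely, for full-dimensional integer systems of fixed treewidth $w$ we give an algorithm with $n^{2-\Omega(1/\log w)}$ expected arithmetic operations. Finally, with no hypothesis, we show that algebraic computation trees for redundancy detection in $LI(2)$ need depth $\Omega(n\log^2 n)$.
\end{abstract}

\section{Introduction}

A constraint of a linear system $Ax\le b$ is \emph{redundant} if the other constraints imply it. Suppose that the system has $d$ variables and $n$ constraints, $s$ of which are nonredundant. Clarkson's method \cite{Cl} classifies the constraints with $n$ linear programs of about $s$ constraints each. Fukuda and Szedl\'ak \cite{FS} adapted it to the family $LI(2)$ of systems with at most two variables per inequality. Using the feasibility test of Hochbaum and Naor \cite{HN}, they obtain the running time $O(nd^2s\log s)$.

The factor $d^2\log s$ comes from the feasibility test, and faster randomized tests are known \cite{CM,Ka}. The factor $ns$ would remain even with a linear time test, because the constraints are examined one at a time. One may hope to avoid it by sharing work between constraints. For $d=2$ this succeeds and gives time $O(n\log n)$. For difference constraints $x_i-x_j\le c$ on a graph of bounded treewidth, the distance oracles of \cite{CZ} also give nearly linear time.

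Our main result is that in $LI(2)$ the factor $ns$ cannot be improved to $(ns)^{1-\epsilon}$, unless satisfiability of general Boolean formulas can be decided exponentially faster than by exhaustive search (see Theorem \ref{thm_main} and Corollary \ref{cor_main}). The hard systems describe full-dimensional polytopes. They have $O(\log n)$-bit coefficients, a known interior point, and treewidth bounded by a constant that depends on $\epsilon$. For treewidth $w$ the lower bound is $n^{2-O(1/\log w)}$.

This dependence on $w$ cannot be avoided. For full-dimensional integer systems of fixed treewidth $w$ we detect all redundancies with $n^{2-\Omega(1/\log w)}$ expected arithmetic operations (see Theorem \ref{thm_upper}). If the hypothesis on formulas holds in the arithmetic model, the optimal exponent in that model is therefore
\[2-\Theta(1/\log w).\]
A single feasibility test takes nearly linear time on these systems (Lemma \ref{lem_range}), so the difficulty lies in the number of tests.

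Two further bounds concern unrestricted treewidth. In Section \ref{sec_tree} we prove an unconditional bound of $\Omega(n\log^2n)$ for algebraic computation trees, so in this model $LI(2)$ is strictly harder than the planar case. In Section \ref{sec_dense} we show that time $O(nd^{2-\epsilon})$ would give time $O(k^{4-\epsilon})$ for finding a $4$-clique in a graph on $k$ vertices.

The earlier evidence of hardness that we know of comes from the $\Omega(n\log n)$ bound for planar convex hulls \cite{BO} and from difference constraints. The latter express transitive reduction \cite{AGU} and the recognition of metrics. Recognizing metrics is subcubic equivalent to all-pairs shortest paths \cite{VW}, whose conjectured cubic complexity has now been refuted \cite{AV}. Difference constraints also express the detection of directed $k$-cycles, so the $k$-cycle hypothesis \cite{LVW,AHRVW} yields a nearly quadratic bound on unrestricted sparse graphs. No argument based on difference constraints can give such a bound for constant treewidth.

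Our construction descends from the parametric shortest path instances of Carstensen \cite{Ca} and Mulmuley and Shah \cite{MS}; see also Gajjar and Radhakrishnan \cite{GR}. Those instances were designed to have many different shortest paths. We make the shortest path evaluate a formula on the digits of the parameter.

We do not determine the complexity for unrestricted treewidth. In particular, the bound $(ns)^{1-\epsilon}$ is obtained on systems with $s=\Theta(d)$.

\section{Definitions and Preliminaries}

A system whose redundancies are to be detected is assumed to have an \emph{interior point}, that is, a point with $Ax<b$. We also assume that every variable occurs, that no row of $A$ is zero, and that no two constraints define the same halfspace. The nonredundant constraints then correspond to the facets, and deleting redundant constraints does not change the status of the others.

The \emph{graph} of a system in $LI(2)$ joins two variables if they occur in a common constraint. The \emph{treewidth} of the system is that of its graph. Logarithms are binary.

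A \emph{formula} is a binary tree of AND and OR gates whose leaves are literals. Its \emph{size} is the number of leaves. By De Morgan's laws, negating a formula does not change its size.

\begin{hypothesis}
There is no $\delta>0$ such that satisfiability of formulas of size $L$ in $N$ variables can be decided, with bounded error, in time $2^{(1-\delta)N}L^{O(1)}$.
\end{hypothesis}

Hypotheses of this kind were proposed by Abboud, Hansen, Vassilevska Williams and Williams \cite{AHVW}. We do not assume the Exponential Time Hypothesis or its strong form. These concern clauses of bounded width, and their refutation has been announced \cite{OAI}. The Formula Hypothesis is implied by the corresponding hypothesis for CNFs of unbounded width \cite{Cy}, which that refutation leaves open \cite{MIT}.

As in \cite{FS,HN}, our upper bounds count arithmetic operations and comparisons. We make no claim about their bit complexity. The reduction from satisfiability uses only $O(\log n)$-bit integers. Hence the conditional lower bound holds on the word RAM or in the arithmetic model, according to where the hypothesis is assumed.

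\section{A Conditional Lower Bound for Redundancy Detection with two Variables per Inequality}

We derive the main result from the following construction, which is carried out in Section \ref{sec_constr}.

\begin{theorem}\label{thm_constr}
Let $\beta,m\ge1$ be integers and let $\Phi$ be a formula of size $L$ in $\beta m$ variables. There is a bounded full-dimensional system in $LI(2)$ of treewidth at most $2^{\beta+3}+1$, consisting of $O(L4^{m+\beta})$ \emph{base constraints} and one constraint $q_a$ for each $a\in\{0,1\}^{\beta m}$, such that
\[q_a\text{ is redundant}\iff\Phi(a)=1.\]
For fixed $\beta$, the coefficients are integers of $O(m+\log L)$ bits, and the system and an interior point can be computed in time $(L4^m+2^{\beta m})(m+\log L)^{O(1)}$.
\end{theorem}

\begin{theorem}\label{thm_main}
Assume the Formula Hypothesis. Fix an integer $\beta\ge3$, a rational $\alpha\in(2/\beta,1]$ and $\epsilon>0$. No algorithm for redundancy detection in $LI(2)$ systems of treewidth at most $2^{\beta+3}+1$ runs in time
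\[O(n^{1+\alpha-2/\beta-\epsilon})\]
on all such systems with $d\le s\le n^\alpha$. This holds even if the system is bounded, has integer coefficients of $O(\log n)$ bits, and comes with an interior point.
\end{theorem}

\begin{proof}
Suppose that there is such an algorithm. Put $\theta=1+\alpha-2/\beta>1$. We may assume $\epsilon<\theta-1$. Let $\varphi$ be a formula of size $L_0$ in $N$ variables. If $L_0>2^{(\theta-1)N/2}$, exhaustive search takes time $L_0^{O(1)}$, so assume otherwise.

Let $c=c(\beta)$ be such that Theorem \ref{thm_constr} gives at most $cL4^m$ base constraints. Let $m$ be the least integer with $2^{\theta\beta m}\ge cL_02^N$. The bound on $L_0$ gives $\beta m\le N$ for large $N$. As in \cite{Wi}, split the variables into two groups, here of sizes $\beta m$ and $N-\beta m$. Apply Theorem \ref{thm_constr} to
\[\Phi(a)=\bigwedge_{a'\in\{0,1\}^{N-\beta m}}\neg\varphi(a,a').\]
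There are at most $cL_02^{N-\beta m}4^m\le2^{\alpha\beta m}$ base constraints. Hence $2^{\beta m}\le n\le2^{\beta m+1}$ and $n^\theta=O(L_02^N)$.

The formula $\varphi$ is unsatisfiable if and only if all $q_a$ are redundant. In that case $s\le n^\alpha$, and $d\le s$ because the polytope is bounded. So we run the algorithm for its allotted $O(n^{\theta-\epsilon})$ steps. We answer ``unsatisfiable'' exactly if it stops and declares all $q_a$ redundant. Including the construction, this takes time $O((L_02^N)^{1-\epsilon/\theta})$, contrary to the hypothesis.
\end{proof}

\begin{corollary}\label{cor_main}
Assume the Formula Hypothesis and let $0<\epsilon<1$.
\begin{enumerate}
\item For every rational $\alpha\in(0,1]$ there is a $w$ such that no redundancy detection algorithm runs in time $O((ns)^{1-\epsilon})$ on all systems in $LI(2)$ with treewidth at most $w$ and $s\le n^\alpha$.
\item For $w\ge65$ and $\beta=\lfloor\log(w-1)\rfloor-3$, none runs in time $O(n^{2-2/\beta-\epsilon})$ on all systems in $LI(2)$ with treewidth at most $w$.
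\end{enumerate}
\end{corollary}

\begin{proof}
In the first part $(ns)^{1-\epsilon}\le n^{1+\alpha-\epsilon}$, and we choose $\beta$ with $2/\beta<\min\{\alpha,\epsilon\}$. The second part is the case $\alpha=1$.
\end{proof}

\section{Modification of the Mulmuley-Shah Construction}\label{sec_constr}

We first translate redundancy into a question about parametric shortest paths. We then build a network that reads one digit of the parameter, and finally combine such networks according to the formula.

\subsection{The Ingredients}

A \emph{network} is an acyclic directed multigraph in which each arc $e$ has an affine \emph{cost} $c_e(t)$ with integer coefficients. The cost $c_P$ of a path $P$ is the sum of the costs of its arcs.

An inequality with two variables has no room for the parameter $t$. We therefore scale the costs down until all variables along a path are almost equal, and let each of them stand in for $t$. This is the device by which Foschini, Hershberger and Suri \cite{FHS} pass from parametric to time-dependent shortest paths.

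\begin{lemma}\label{lem_conv}
Consider a network on $d$ vertices with coefficients of absolute value at most $W\ge1$. Let $B\ge1$, $U=B+4$ and $\eta=1/(8UW^2d^2)$. Number the vertices $1,\dots,d$ in topological order. The system
\[x_v\le x_u+\eta\,c_e(x_u)\quad\text{for all arcs }e=(u,v),\qquad -U\le x_v\le U\quad\text{for all }v\]
has the interior point $x_v=-v/d$. Moreover, for every arc $e=(u,v)$ the following hold.
\begin{enumerate}
\item[(a)] If some $u$-$v$ path $P$ has $c_P=c_e-1$ identically, then the constraint of $e$ is implied by those of $P$ and the bounds.
\item[(b)] If there is a $\tau\in[0,B]$ with $c_P(\tau)\ge c_e(\tau)+1$ for all $u$-$v$ paths $P\ne e$, then the constraint of $e$ is nonredundant.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $f_e(t)=t+\eta c_e(t)$ is increasing. It moves any $t$ with $|t|\le U+1$ by at most $2UW\eta=1/(4Wd^2)<1/d$. This shows that the given point is interior.

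Let $f_P$ be the composition of these maps along a path $P$, and let $|t|\le U$. As $P$ has fewer than $d$ arcs, all iterates stay within $1/(4Wd)$ of $t$. So each arc cost is evaluated to within $1/(4d)$ of its value at $t$, and
\begin{equation}\label{eq_err}
|f_P(t)-t|\le1/4,\qquad|f_P(t)-t-\eta c_P(t)|\le\eta/4 .
\end{equation}
In case (a) we get $x_v\le f_P(x_u)<f_e(x_u)$.

In case (b) delete $e$. If a vertex $p$ is reachable from $u$, put $x_p=\min_Pf_P(\tau)$, over all $u$-$p$ paths $P$. In particular $x_u=\tau$. Otherwise put $x_p=B+3-p/d$. The bounds hold. Arcs with a reachable tail are satisfied by definition. Along any other arc the value drops by at least $1/d$, so it is satisfied as well. Finally $x_v>f_e(\tau)$, by (\ref{eq_err}) if $v$ is reachable and by $x_v\ge B+2$ if it is not.
\end{proof}

\paragraph{Encoding of assignments.}
Let $B=2^\beta$ and $D=\{0,\dots,B-1\}$. We read an assignment as a string $a\in D^m$, with $\beta$ bits per digit. Put
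\[R=4B,\qquad K=16B^2,\qquad S=8KB,\qquad\tau_a=\sum_{j=1}^ma_jR^{1-j}.\]
For fixed $a$ and for $r\in D$ we define affine functions of $t$, with integer coefficients, by
\begin{align*}
\rho_1&=t,&\rho_{j+1}&=R(\rho_j-a_j),&g_{j,r}&=r^2-2r\rho_j,\\
C_1&=0,&C_{j+1}&=3SC_j+2Kg_{j,a_j}.
\end{align*}
Their dependence on $a$ is suppressed. At $t=\tau_a$ we have $\rho_j=\sum_{k\ge j}a_kR^{j-k}\in[a_j,a_j+\frac14]$. Since $g_{j,r}=(r-\rho_j)^2-\rho_j^2$, it follows that at $t=\tau_a$
\begin{equation}\label{eq_gap}
0\le\rho_j\le B,\qquad g_{j,a_j}\le0,\qquad g_{j,r}\ge g_{j,a_j}+\tfrac12\quad\text{for }r\ne a_j.
\end{equation}

\subsection{The Recursive Network}

The next lemma produces a network that charges a prescribed multiple of $\rho_j$ on each of $B$ tracks. The recursion in three stages, with links of quadratic cost, is taken from \cite{MS,GR}. There the layers grow wider with the depth of the recursion. Here a shortest path returns to its own track, and the wide middle stage is split into two disjoint copies. This keeps the treewidth constant.

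\begin{lemma}\label{lem_gadget}
Let $1\le j\le m$, let $H\ge1$ be an integer, and let $\lambda=(\lambda_i)_{i\in D}$ be integer \emph{multipliers} with $|\lambda_i|\le H$. There is a network $G_j(H,\lambda)$, with inputs and outputs indexed by $D$, such that for all $a\in D^m$ and $i\in D$:
\begin{enumerate}
\item[(i)] some path from input $i$ to output $i$ has the cost function $HC_j+\lambda_i\rho_j$, and at $\tau_a$ it is a shortest path between these vertices;
\item[(ii)] at $\tau_a$, every path from input $i$ to another output costs at least $H(C_j+3B)$.
\end{enumerate}
The network has $2B4^{j-1}$ vertices, at most $B^24^j$ arcs, and coefficients of absolute value at most $HS^j$. It has a tree decomposition with bags of size at most $8B$, one of which contains all inputs and outputs.
\end{lemma}

\begin{proof}
For $j=1$, join input $i$ to output $i$ by an arc of cost $\lambda_it$.

The network $G_{j+1}(H,\lambda)$ has three stages, made of four networks of the form $G_j(SH,\cdot)$.
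\begin{itemize}
\item Stage 1 is one copy. Its track $i\in D$ has the multiplier $2KHi+R\lambda_i$.
\item Stage 2 consists of two disjoint copies. Their tracks are numbered $p=0,\dots,2B-1$, and track $p$ has the multiplier $-4KHp$.
\item Stage 3 is one copy. Its track $i'\in D$ has the multiplier $2KHi'$.
\end{itemize}
All these multipliers are at most $SH$ in absolute value. For $i,r\in D$, link output $i$ of stage 1 to input $i+r$ of stage 2 at cost $KHr^2-R\lambda_ir$. For $i',r'\in D$, link output $i'+r'$ of stage 2 to input $i'$ of stage 3 at cost $KHr'^2$. The link costs are nonnegative constants. The inputs of the new network are those of stage 1, and its outputs are those of stage 3.

Consider first a path that leaves each stage on the track on which it entered. Call these tracks $i$, $p$, $i'$, so that $p=i+r=i'+r'$. If it follows the paths given by (i), its cost function is
\begin{align}
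&3SHC_j+\bigl(2KH(i-2p+i')+R\lambda_i\bigr)\rho_j+KH(r^2+r'^2)-R\lambda_ir\notag\\
&\qquad=3SHC_j+KH(g_{j,r}+g_{j,r'})+R\lambda_i(\rho_j-r).\label{eq_cost}
\end{align}
At $\tau_a$ no other path through the same tracks is cheaper. If $r=r'=a_j$, then $i'=i$ and (\ref{eq_cost}) equals $HC_{j+1}+\lambda_i\rho_{j+1}$. At $\tau_a$ this is at most $H(C_{j+1}+B)$. For all other $r,r'$, (\ref{eq_gap}) shows that the value of (\ref{eq_cost}) at $\tau_a$ is at least
\[HC_{j+1}+KH/2-RBH=H(C_{j+1}+4B^2)\ge H(C_{j+1}+3B).\]

Now consider a path that changes its track in some stage. At $\tau_a$ it pays at least $SH(C_j+3B)$ in that stage, and at least $SH(C_j-B)$ in each of the other two. As $C_{j+1}\le3SC_j$ at $\tau_a$, the total is at least $H(C_{j+1}+SB)\ge H(C_{j+1}+3B)$. This proves (i) and (ii).

We have added $2B^2$ arcs, each of cost at most $HS^2$, so the size bounds follow by induction. For the tree decomposition, put the $8B$ inputs and outputs of the four copies into a new bag, and attach the four distinguished bags to it.
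\end{proof}

\subsection{The Network for a Formula}

\begin{proof}[Proof of Theorem \ref{thm_constr}]
For $a\in D^m$ put $\ell_j=8BC_j+4g_{j,a_j}$ and $\ell^a=\ell_1+\dots+\ell_m$. We say that a network with a source and a sink \emph{computes} a Boolean function $\Psi$ on $D^m$ \emph{with weight} $H$ if for all $a$:
\begin{itemize}
\item at $\tau_a$ every source-sink path costs at least $H\ell^a$, and at least $H\ell^a+2$ if $\Psi(a)=0$;
\item if $\Psi(a)=1$, some source-sink path has the cost function $H\ell^a$.
\end{itemize}

\emph{Conditions on digits.} Let $D_1,\dots,D_m\subseteq D$ and let $H\ge1$ be an integer. Put $\psi_j(r)=0$ for $r\in D_j$ and $\psi_j(r)=2$ otherwise. For each $j$ take $G_j(8BH,\lambda)$ with $\lambda_r=-8Hr$. Join a new source to each input $r$ at cost $4Hr^2+\psi_j(r)$, and join each output to a new sink at cost $0$. By Lemma \ref{lem_gadget}, a cheapest path at $\tau_a$ through input $r$ and output $r$ has the cost function
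\[H(8BC_j+4g_{j,r})+\psi_j(r).\]
For $r=a_j$ this is $H\ell_j+\psi_j(a_j)$. For $r\ne a_j$ it is at least $H\ell_j+2$ at $\tau_a$, by (\ref{eq_gap}). A path that changes its track costs at least $8BH(C_j+3B)\ge H\ell_j+2$ at $\tau_a$. Hence these $m$ networks in series compute, with weight $H$, the condition that $a_j\in D_j$ for all $j$. Together they have $O(B^24^m)$ vertices and arcs.

Every literal is a condition of this form. So is the condition $a=a'$ for a fixed string $a'$. With weight $1$, its network has a path with the cost function $\ell^{a'}$, and therefore
\begin{equation}\label{eq_sep}
\ell^{a'}(\tau_a)\ge\ell^a(\tau_a)+2\qquad\text{for all }a\ne a'.
\end{equation}

\emph{Gates.} If two networks compute $\Psi_1$ and $\Psi_2$ with weights $H_1$ and $H_2$, their series composition computes $\Psi_1\wedge\Psi_2$ with weight $H_1+H_2$. If $H_1=H_2$, their parallel composition computes $\Psi_1\vee\Psi_2$ with that same weight. By induction, a formula of size $L$ can be computed with any integer weight $H\ge L$, using one network of weight at most $H$ for each leaf.

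\emph{The system.} Compute $\Phi$ with weight $L$. For each $a$ add an arc from the source to the sink with cost $L\ell^a+1$. Apply Lemma \ref{lem_conv}, and let $q_a$ be the constraint of this arc. All other constraints are base constraints. By (\ref{eq_sep}) the $q_a$ are distinct. If $\Phi(a)=1$, part (a) shows that the base constraints imply $q_a$. If $\Phi(a)=0$, part (b) applies with $\tau=\tau_a$, where (\ref{eq_sep}) takes care of the other new arcs. So $q_a$ is nonredundant.

Adding a source and a sink to the distinguished bag of Lemma \ref{lem_gadget} gives a bag of size at most $8B+2$. Each series or parallel composition needs one new bag of at most three terminals. The last such bag covers the arcs of the $q_a$. So the treewidth is at most $8B+1$. All costs have coefficients bounded by $LB^{O(m)}$, and multiplying the constraints by $1/\eta$ makes them integral. Each $\ell^a$ is obtained from the recurrences in $O(m)$ operations, which gives the time bound.
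\end{proof}

\section{An Unconditional Lower Bound}\label{sec_tree}

The \emph{pattern} of a system records which variables occur in which constraint. We use Ben-Or's theorem \cite{BO}: an algebraic computation tree that decides membership in a subset of $\mathbb R^p$ with $Z$ connected components has depth $\Omega(\log Z)-O(p)$.

\begin{theorem}\label{thm_tree}
For every large $n$ there is a pattern in $LI(2)$ with $n$ constraints such that any algebraic computation tree that detects the redundancies of all full-dimensional systems with this pattern has depth $\Omega(n\log^2n)$. This holds even if an interior point is given.
\end{theorem}

\begin{proof}
Call $a$ even or odd according to the parity of $a_m$. Run the construction of Theorem \ref{thm_constr} with $\beta=m$ for the two literals ``$a$ is even'' and ``$a$ is odd'', using the same $W$ in Lemma \ref{lem_conv}. The two systems have the same pattern, the same interior point $z$, and the same constraints
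\[q_a:\quad x_{\rm sink}\le\sigma_ax_{\rm source}+\gamma_a,\qquad\sigma_a>0.\]
Let $P_0$ and $P_1$ be the polytopes given by their $n_0=O(16^m)$ base constraints. Then $q_a$ is valid for $P_0$ exactly if $a$ is even, and for $P_1$ exactly if $a$ is odd. Choose $m$ maximal with $n_0\le n/2$, so $m=\Theta(\log n)$. Put $k=n-n_0$.

Identify the inequality $x_{\rm sink}\le\sigma x_{\rm source}+\gamma$ with the point $(\sigma,\gamma)$. The inequalities that are valid for $P_0$ but not for $P_1$ form the set
\[Q=\{(\sigma,\gamma)\mid h_0(\sigma)\le\gamma<h_1(\sigma)\},\qquad h_i(\sigma)=\max_{x\in P_i}\,(x_{\rm sink}-\sigma x_{\rm source}).\]
For odd $a$ we have $h_1(\sigma_a)\le\gamma_a<h_0(\sigma_a)$, so $Q$ misses the line $\sigma=\sigma_a$. If $\tau_a<\tau_{a'}$, then (\ref{eq_sep}) shows that $\ell^{a'}-\ell^a$ is positive at $\tau_a$ and negative at $\tau_{a'}$. Thus $\sigma_a$ decreases strictly along the lexicographic order, in which even and odd strings alternate. It follows that the $2^{m^2-1}$ points $q_a$ with $a$ even lie in different components of $Q$.

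Let $Y\subseteq\mathbb R^{2k}$ be the set of $k$-tuples of inequalities with these three properties:
\begin{itemize}
\item their slopes are positive and distinct, and $z$ satisfies them strictly;
\item added together to the base constraints of $P_0$, they are all redundant;
\item added together to the base constraints of $P_1$, they are all nonredundant.
\end{itemize}
Then $Y\subseteq Q^k$, and $Y$ contains every tuple of distinct $q_a$ with $a$ even. For large $n$ we have $k\le2^{m^2-2}$, so $Y$ has at least $2^{(m^2-2)k}$ components. A tree of depth $T$ for redundancy detection gives a tree of depth $2T+O(n\log n)$ for $Y$. By Ben-Or's theorem, $T=\Omega(km^2)=\Omega(n\log^2n)$.
\end{proof}

\section{A Subquadratic Algorithm for Bounded Treewidth}\label{sec_upper}

In this section $w\ge2$ is fixed. The notation $\Ot$ hides factors that depend only on $w$, and powers of the logarithm of the number of variables and inequalities. Tree decompositions of constant width can be found in linear time \cite{Bo}.

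\begin{theorem}\label{thm_upper}
There is an absolute constant $c>0$ such that all redundancies of a full-dimensional integer system in $LI(2)$ of treewidth at most $w$ can be detected with $\Ot(nd^{\,1-c/\log w})$ expected arithmetic operations and comparisons.
\end{theorem}

We cut the system into small parts and replace each part by its projection onto the variables that it shares with other parts. This increases the number of inequalities, but reduces the number of variables. We then use a feasibility test whose running time depends only polylogarithmically on the number of inequalities.

\subsection{The Ingredients}

A \emph{monotone system} on a loopless directed multigraph $(V,E)$ consists of finite bounds ${\rm lo}_v\le y_v\le{\rm hi}_v$ and a constraint $y_v\le f_e(y_u)$ for every arc $e=(u,v)$. Here $f_e$ is a minimum of finitely many affine functions with positive slopes, stored as a sorted array of its pieces. The \emph{size} of the system is the total number of pieces. We write $f_P$ for the composition along a path $P$.

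The solutions are closed under coordinatewise minimum and maximum. So a feasible system has a least solution $\underline y$ and a greatest solution $\overline y$. Negating the variables and reversing the arcs gives another monotone system and exchanges the two notions.

A system in $LI(2)$ with finite bounds is made monotone by the usual doubling \cite{HMNT}. Introduce a variable $y_u$ for each $u\in\{\pm x_1,\dots,\pm x_d\}$. Replace $\kappa u+\kappa'v\le\gamma$, where $\kappa,\kappa'>0$, by
\[\kappa y_u-\kappa'y_{-v}\le\gamma\quad\text{and}\quad\kappa'y_v-\kappa y_{-u}\le\gamma.\]
Replace $u\le\gamma$ by $y_u\le\gamma$ and $y_{-u}\ge-\gamma$. The substitutions $y_u=u$ and $u=(y_u-y_{-u})/2$ show that feasibility is preserved. Treewidth $w$ becomes at most $2w+1$.

The first lemma is an analogue of Johnson's reweighting \cite{Jo}.

\begin{lemma}\label{lem_prop}
Let $\underline y$ and $\overline y$ be known, and let $z\ge\underline y$, where entries $+\infty$ are allowed. The greatest solution $X$ with $X\le z$ is given by
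\[X_v=\min\Bigl\{\overline y_v,\ \min_{u,P}f_P(z_u)\Bigr\},\]
where $P$ runs over the simple $u$-$v$ paths, including the trivial one. It can be computed, with minimizing paths, in time $\Ot(|V|+|E|)$. The symmetric statement holds for least solutions.
\end{lemma}

\begin{proof}
Every solution below $z$ obeys the stated upper bounds. If $\underline y_v=\overline y_v$, then the arcs at $v$ are implied by $\underline y\le y\le\overline y$, and we may ignore $v$. Rescale the other variables so that $\underline y_v=0$ and $\overline y_v=1$. Then $f_e(0)\ge0$ and $f_e(1)\ge1$, and concavity gives $f_e(t)\ge t$ on $[0,1]$. Hence Dijkstra's algorithm applies, with initial labels $\min\{1,z_v\}$. Its final labels lie in $[0,1]$ and satisfy all arcs. Each label below $1$ has the form $f_P(z_u)$ for a simple path $P$.
\end{proof}

The next proof combines elimination of variables, as in \cite{HN}, with a random search among breakpoints, as in \cite{CM}.

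\begin{lemma}\label{lem_range}
Given a monotone system whose treewidth is bounded in terms of $w$, one can compute $\underline y$ and $\overline y$, or report infeasibility, in expected time $\Ot(|V|+|E|)$.
\end{lemma}

\begin{proof}
By recursively removing centroid bags we obtain a rooted forest on $V$ of height $\Ot(1)$ in which every arc joins a vertex to one of its ancestors. We solve the subsystems induced by its subtrees, from the bottom up. Every vertex and arc lies in $\Ot(1)$ of them. So it suffices to treat one subtree in time nearly linear in its number of vertices and arcs. By symmetry we only look for the greatest solution.

Let $p$ be the root of the subtree and let $\Sigma$ be the subsystem on its other vertices. This is the disjoint union of the subsystems of the children. We may assume that it is feasible, and its extreme solutions $\underline y,\overline y$ are known.

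Let $X(t)$ be the greatest solution of $\Sigma$ with $y_v\le f_e(t)$ for all arcs $e=(p,v)$. It exists exactly if $\underline y$ satisfies these conditions. Let $I$ be the closed interval of all such $t\in[{\rm lo}_p,{\rm hi}_p]$. If $I$ is empty, the system is infeasible. Redirect the arcs entering $p$ to a new vertex $p'$, and put
\[X_p(t)=t,\qquad X_{p'}(t)=\min\Bigl\{{\rm hi}_p,\ \min_{e=(v,p')}f_e(X_v(t))\Bigr\}.\]
Define $\overline y_{p'}$ in the same way, with $\overline y$ in place of $X(t)$. By Lemma \ref{lem_prop}, each $X_v$ is continuous, concave and nondecreasing, and $X(t)$ can be evaluated in nearly linear time. We need the largest $t^*\in I$ with $X_{p'}(t^*)\ge t^*$. If it exists, $X(t^*)$ is the desired solution. Otherwise there is no solution.

\emph{Testing a value.} Let $t\in I$. If $X_{p'}(t)\ge t$, then $t^*\ge t$. Otherwise a minimizing path, or the constant $\overline y_{p'}$, gives an affine majorant of $X_{p'}$ that is exact at $t$. If its slope is at most $1$, then $t^*$ can only lie to the left of $t$, and otherwise only to the right. So in nearly linear time we can cut $I$ at $t$ and keep one closed part without losing $t^*$.

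\emph{Straightening arcs.} Suppose that we are given some arcs with piecewise affine functions, none of them leaving $p'$. Let $I=[t_1,t_2]$. Call a breakpoint $\lambda$ of an arc $(u,v)$ \emph{open} if $X_u(t_1)<\lambda<X_u(t_2)$. There is then a unique $t_\lambda\in I$ with $X_u(t_\lambda)=\lambda$, which we find as follows. If $u=p$, then $t_\lambda=\lambda$. Otherwise compute the least solution $z$ of $\Sigma$ with $z_u\ge\lambda$. We have $X_u(t)\ge\lambda$ if and only if $X(t)\ge z$, and so $t_\lambda=\max_{e=(p,v')}f_e^{-1}(z_{v'})$.

Using binary search in each array, choose an open breakpoint uniformly at random, and test $t_\lambda$. A breakpoint is no longer open once its value $t_\lambda$ leaves the interior of $I$. So with probability at least $1/2$, at least a quarter of the open breakpoints cease to be open. After $\Ot(1)$ expected tests none is left. We then replace the function of each arc $(u,v)$ by an affine piece that agrees with it on $X_u(I)$.

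\emph{Elimination.} We modify a working copy of the graph, while $X$ continues to refer to the original one. We maintain the following for all $t\in I$:
\begin{quote}
$X(t)$ satisfies all arcs, and if $X_{p'}(t)<\overline y_{p'}$, then some simple $p$-$p'$ path consists of arcs that are tight at $X(t)$.
\end{quote}
This holds initially by Lemma \ref{lem_prop}, as all $f_e$ are strictly increasing. It is preserved by straightening, and by merging parallel arcs into their minimum. It is also preserved by \emph{eliminating} a vertex $v\ne p,p'$, which means replacing its arcs by all compositions $u\to v\to u'$ with $u\ne u'$.

First straighten all arcs. Then repeat the following: merge parallel arcs, straighten, and eliminate all vertices on the deepest remaining level below $p$. Each such vertex is adjacent only to its ancestors and to $p'$. So it creates $\Ot(1)$ arcs, and the ancestor property is preserved. After $\Ot(1)$ rounds and a last merging and straightening, only $p$ and $p'$ remain, joined by at most one affine arc $f$. By the invariant, $X_{p'}=\min\{\overline y_{p'},f\}$ on $I$, where $f=+\infty$ if there is no arc. From this we read off $t^*$, or see that it does not exist.
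\end{proof}

We also need to compute projections. The repeated squaring below goes back to Nelson \cite{Ne}. Borradaile and Shirley \cite{BS} use separators to bound the analogous time-dependent arrival functions, with exponent $O(\log^2w)$. We handle about $\log w$ levels of separators at once.

\begin{lemma}\label{lem_proj}
Consider a feasible monotone system of size $\mu$ with a tree decomposition of width $O(w)$ on at most $k$ nodes. Let $T$ be a set of $O(w)$ variables. The projection of the solution set onto $T$ is described by a monotone system with $O(w^2)$ arcs. It can be computed in expected time $\Ot((\mu+k)k^{C\log w})$, where $C\ge1$ does not depend on $w$.
\end{lemma}

\begin{proof}
Suppose first that the system has only $W=O(w^2)$ variables, and let $T$ be any subset of them. Compute $\underline y$ and $\overline y$, and merge parallel arcs. Then perform $\lceil\log W\rceil$ rounds of the simultaneous update
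\[f_{uv}:=\min\Bigl\{f_{uv},\ \min_{p\ne u,v}f_{pv}\circ f_{up}\Bigr\}\qquad(u\ne v),\]
where missing arcs count as $+\infty$. The new constraints are valid, and $f_{uv}\le f_P$ for every simple $u$-$v$ path $P$ of the original system.

The arcs within $T$ and the bounds $\underline y,\overline y$ describe the projection. Indeed, let $z$ satisfy them, and extend it by $+\infty$ outside $T$. By Lemma \ref{lem_prop}, the greatest solution below $z$ agrees with $z$ on $T$. A minimum or a composition of increasing concave functions has at most as many pieces as its operands together. Hence each round multiplies the size by at most $2W$, and all rounds together by $2^{O(\log^2w)}$. The time is nearly linear in the resulting bound on the size.

In general, a tree decomposition of width $w'$ can be turned in linear time into a binary one of width $3w'+2$ and logarithmic depth \cite{BH}. Do this, and cut the tree into slices of $\lceil\log w\rceil$ levels. Contract each component of each slice to one node, and add $T$ to every bag. The bags now have size $O(w^2)$, and the depth is $O(1+\log k/\log w)$.

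Assign each arc to a bag that contains its ends, and work from the leaves to the root. At each node, combine its own arcs and bounds with the results of its children. Project onto the variables shared with the parent, or onto $T$ at the root. The discarded variables occur nowhere else, so the result is correct. The total size grows by the factor $2^{O(\log^2w)}$ per level, and hence by $2^{O(\log^2w)}k^{O(\log w)}$ in all.
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
Group the constraints by their variables and the signs of their coefficients. Discard those that are redundant within their group. This is a planar problem and takes time $O(n\log n)$. After doubling, each remaining constraint with two variables is one piece of each of two arcs. To delete it temporarily, we skip these two array entries.

Let $U$ be the largest absolute value of a coefficient, and let $M=(3U+3)^d$. Constraint $j$ is nonredundant if and only if the system
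\begin{equation}\label{eq_test}
A_ix\le b_i\ \ (i\ne j),\qquad A_jx\ge b_j+1/M,\qquad x\in[-M,M]^d
\end{equation}
is feasible. To see the nontrivial direction, maximize $A_jx$ after replacing $b_j$ by $b_j+1$. By Cramer's rule, some optimal point has integer numerators and a common denominator of absolute value at most $M$. If its value exceeds $b_j$, it satisfies (\ref{eq_test}). For the same reason, $Ax\le b$ has a solution in $[-M,M]^d$.

Take a tree decomposition of width at most $w$ with $O(d)$ nodes and maximum degree three. For $1\le k\le d$, such a tree can be split in linear time into $O(d/k)$ connected parts, each with at most $k$ nodes and at most three edges to other parts \cite{Fr}. Assign each group of constraints to a part with a bag containing its variables. In each part, add the bounds $\pm M$, double the system, and project it onto the at most $6(w+1)$ doubled variables shared with other parts. By Lemma \ref{lem_proj}, this takes time $\Ot(nk^{C\log w})$ in total.

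To test constraint $j$, take the system of its own part, and replace $j$ by the reversed constraint in (\ref{eq_test}). Add the projections of all other parts. The arrays are accessed in place and are not copied. The resulting monotone system is feasible exactly if (\ref{eq_test}) is. It has treewidth $O(w)$ and $\Ot(k+d/k)$ vertices and arcs. By Lemma \ref{lem_range}, the total expected time is
\[\Ot\bigl(nk^{C\log w}+n(k+d/k)\bigr).\]
The choice $k=\lceil d^{1/(1+C\log w)}\rceil$ proves the theorem.
\end{proof}

Since $d\le2n$, the running time is $n^{2-\Omega(1/\log w)}$. This matches Corollary \ref{cor_main} up to the constant in front of $1/\log w$.

\section{The Dense Case}\label{sec_dense}

The graphs of the systems above are sparse. For dense graphs, Lemma \ref{lem_conv} also gives an obstacle to improving the factor $nd^2$ in the bound of \cite{FS}.

\begin{proposition}\label{prop_clique}
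From a graph on $k$ vertices one can construct in time $O(k^2)$ a full-dimensional system in $LI(2)$ with $6k$ variables, $O(k^2)$ constraints and $O(\log k)$-bit coefficients, whose redundancies determine which edges lie in a $4$-clique.
\end{proposition}

\begin{proof}
Let the vertices be $1,\dots,k$. The network has vertices $u^1,\dots,u^6$ for every $u$. For every ordered pair $(u,v)$ of adjacent vertices it has
\begin{itemize}
\item the arcs $(u^1,v^2)$, $(u^3,v^4)$ and $(u^5,v^6)$ with cost $0$;
\item arcs $(u^2,u^3)$ and $(u^4,u^5)$, labelled $v$, with cost $2(v^2-2vt)$;
\item an arc $e_{uv}$ from $u^1$ to $u^6$ with cost $4(v^2-2vt)+1$.
\end{itemize}
A $u^1$-$u^6$ path with five arcs corresponds to a triangle $u,p,p'$, a label $v'$ adjacent to $p$, and a label $v''$ adjacent to $p'$. The choice $v'=v''=v$ is possible exactly if $uv$ lies in a $4$-clique. The path then has the cost function $c_{e_{uv}}-1$. If there is no such clique, every path with five arcs costs
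\[-4v^2+2(v'-v)^2+2(v''-v)^2\ge c_{e_{uv}}(v)+1\]
at $t=v$, and every arc $e_{uv'}$ with $v'\ne v$ costs at least $c_{e_{uv}}(v)+4$. By Lemma \ref{lem_conv} with $B=k$, the constraint of $e_{uv}$ is redundant if and only if $uv$ lies in a $4$-clique.
\end{proof}

For $0<\epsilon\le2$, redundancy detection in time $O(nd^{2-\epsilon})$ would thus detect a $4$-clique in time $O(k^{4-\epsilon})$. To our knowledge, this has been achieved only by means of fast matrix multiplication.

\end{document}
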